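# On the Uniqueness of Unbiased Reliability Estimators under Adaptive Testing: A Threshold at Failure Rate 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract**—Adaptive testing distributes tests over subdomains so as to approach the variance of the Optimal Allocation (OA). Its usual goal is an unbiased reliability estimator of minimum variance. The classical guarantee for such an estimator is completeness of the final test and failure counts, which makes the unbiased estimator based on these counts unique. This paper asks whether a strategy can match OA and remain complete. Test results are assumed independent, with a fixed operational profile on at least two subdomains. Under a hard limit on the number of tests, complete strategies can asymptotically match OA for all failure rates in an interval $[a,b]$, $0<a<b<1$, if and only if $[a,b]\subseteq[1/4,3/4]$. Inside this range, a clipped gradient strategy does so with a closed-form estimator. Outside it, every complete strategy loses a constant factor in the worst case. The gradient strategy AT-GD, with a symmetric boundary correction and a fixed tie rule, admits no minimum variance unbiased estimator at any sufficiently large budget. Stopping it by a gradient threshold instead of a budget restores such an estimator.

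**Index Terms**—Adaptive testing, software reliability, optimal allocation, completeness, unbiased estimation

## 1 Introduction

The reliability of a mission-critical system is often estimated from a small table, which gives the numbers of tests and failures in each subdomain. If the numbers of tests are positive and fixed beforehand, exactly one function of this table is an unbiased estimator of reliability. That function is the uniformly minimum variance unbiased estimator (UMVUE): no unbiased estimator has smaller variance at any failure rates. The reason is that the table is a *complete* sufficient statistic [1].

Adaptive Testing (AT) [2] chooses each test from the results seen so far. Lv, Yin, and Cai [3] take an unbiased estimator of minimum variance as their goal. They propose a gradient strategy, AT-GD, and study the convergence of its allocation to OA. However, their variance formula is that of a fixed allocation. Under adaptive allocation, failure frequencies are biased in general. Unbiased estimators can still be constructed [4], [5], but it does not follow that one of them is best.

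This raises a question. *Can a strategy adapt well enough to match OA and still produce a complete table?* For independent results, a fixed operational profile and a budget of $t$ tests, this paper gives the following answers.

1. A broad class of fully sequential index strategies is complete at every budget that allows one test per subdomain, with a UMVUE in closed form (Theorem 1). One of them has variance within $O(t^{-2})$ of OA when all failure rates lie in $[1/4,3/4]$ (Theorem 2).
2. This interval is sharp. On any interval not contained in it, every complete strategy with a large budget is worse than OA by a constant factor somewhere, whatever estimator it uses (Theorem 3).
3. AT-GD, as specified in Section 2.2, has no UMVUE at any sufficiently large budget (Theorem 4). It has an asymptotically optimal UMVUE if the budget is replaced by a gradient threshold (Theorem 5).

The constant $1/4$ has a simple origin. When the observed failure frequency is below $1/4$, a further failure can raise the priority of the subdomain just tested. Late failures can then call for more tests than the budget has left. We show that any strategy close to OA must therefore have too many possible final tables to be complete.

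Section 2 sets up the problem. Sections 3 and 4 present the constructions and their limits. Section 5 discusses related work, and Section 6 concludes. The proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Assumptions

The software model is that of [3].

1. The software is not modified during assessment. Its inputs form $m\ge2$ subdomains $D_1,\dots,D_m$, with known operational probabilities $p_i>0$ summing to one. Both $m$ and the $p_i$ are fixed in all limits.
2. The result $z_{ij}$ of the $j$th test in $D_i$ is 1 (failure) with probability $\theta_i\in(0,1)$, and 0 (pass) otherwise. All results are independent, and may be regarded as drawn in advance.
3. A *strategy with budget $t$* uses past results and an independent random seed to choose the next subdomain or to stop. It runs at most $t$ tests and may depend on $t$.

The state of $D_i$ is $s_i=(F_i,G_i)$, its numbers of failures and passes. Put $n_i=F_i+G_i$, $M_i=F_i-n_i\theta_i$ and $s=(s_1,\dots,s_m)$. For vectors, $|\cdot|$ is the $\ell^1$ norm, so $|s|$ is the number of tests. The letters $\kappa$ and $C$ denote positive constants that do not depend on $t$ and may change between occurrences.

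### 2.2 Optimal Allocation and AT-GD

The reliability is $R=1-\sum_ip_i\theta_i$. Write $\sigma(x)=\sqrt{x(1-x)}$, $\sigma_i=\sigma(\theta_i)$ and $S=\sum_ip_i\sigma_i$. The proportions and the variance of OA, which is Neyman's allocation [6], are

$$w_i(\theta)=p_i\sigma_i/S,\qquad V_{OA}=S^2/t.$$

AT-GD tests the subdomain with the largest gradient $p_i^2\sigma(\hat\theta_i)^2/n_i^2$. Equivalently, it tests the one with the smallest *index* $I_i=n_i/(p_i\sigma(\hat\theta_i))$, where $I_i=0$ if $n_i=0$. Here $\hat\theta_i=F_i/n_i$, except that $\hat\theta_i=1/(n_i+1)$ if $F_i=0$.

We fix two details. First, we set $\hat\theta_i=n_i/(n_i+1)$ if $G_i=0$. This correction is absent from [3], where a failure at the first test makes the gradient of that subdomain zero. Second, ties go to the smallest subscript. For $n=F+G\ge1$, we then have

$$I_i(F,G)=\frac{\chi\,n^2}{p_i\sqrt{F^+G^+}}\ \ge\ \frac{2n}{p_i},\tag{1}$$

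where $F^+=\max(F,1)$, $G^+=\max(G,1)$, and $\chi$ equals $1$ if $FG>0$ and $1+1/n$ otherwise.

For $FG>0$ the index is $\varphi/p_i$, with $\varphi(F,G)=(F+G)^2/\sqrt{FG}$. At failure frequency $x=F/n$,

$$\partial_F\varphi=\frac{1}{\sigma(x)}\Big(2-\frac1{2x}\Big),\qquad \partial_G\varphi=\frac{1}{\sigma(x)}\Big(2-\frac1{2(1-x)}\Big).\tag{2}$$

Both derivatives are nonnegative exactly when $1/4\le x\le3/4$.

### 2.3 Complete Strategies

Under any strategy, the final state equals $s$ with probability $K(s)L_s(\theta)$, where $K(s)$ does not depend on $\theta$ and

$$L_s(\theta)=\prod_i\theta_i^{F_i}(1-\theta_i)^{G_i}.$$

The final state is sufficient. Let $T=\{s:K(s)>0\}$ be the set of *terminal states*.

**Definition.** A strategy is *complete* if the polynomials $L_s$, $s\in T$, are linearly independent.

Equivalently, no nonzero function on $T$ has expectation zero for all $\theta$. Suppose that $R$ has an unbiased estimator. Then completeness says that exactly one function of the final state is unbiased for $R$, and this function is the UMVUE [1]. Since each $L_s$ has degree at most $t$, a complete strategy satisfies

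$$\#T\le\binom{t+m}{m}.\tag{3}$$

Two classical facts will be used. Appendix A recalls their proofs.

**Lemma 1** ([7], [8]). *Let $\mathcal C\subset\mathbb N^2$ be finite and meet each diagonal $F+G=n$ in a possibly empty set of consecutive points. Test one subdomain until its state is outside $\mathcal C$. Then the polynomials $L_u$ of the possible exit states $u$ are linearly independent. Hence so are their products over several subdomains, each tested by such a rule.*

**Lemma 2** ([1], [9]). *Let $\delta$ be unbiased for $R$, with minimum variance at every $\theta$ in a nonempty open set. If a bounded statistic $Y$ has $E_\theta Y\equiv0$, then $E_\theta[Y1_A]\equiv0$ for every level set $A$ of $\delta$.*

## 3 Complete Adaptive Solution with a Clipped Gradient

### 3.1 Test Case Selection and Parameter Estimation

Call an index function $I_i:\mathbb N^2\to[0,\infty)$ *regular* if it has three properties:

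- It is zero at the origin and tends to infinity with $F+G$.
- It is strictly increasing in each argument.
- Along each diagonal $F+G=n$, it is first nonincreasing and then nondecreasing.

The *key* of a state $u$ of $D_i$ is the pair $(I_i(u),i)$. Keys are compared lexicographically, and the *index strategy* always tests the subdomain with the smallest key.

Let $d(s)$ be the smallest key at the final state $s$. A predecessor of $s_i$, that is, $(F_i-1,G_i)$ or $(F_i,G_i-1)$, is *admissible* if it lies in $\mathbb N^2$ and its key is below $d(s)$. Define

$$\theta_i^*=\begin{cases}\dfrac{F_i-1}{n_i-1}&\text{if }n_i\ge2\text{ and only }(F_i-1,G_i)\text{ is admissible},\\[2mm] \dfrac{F_i}{n_i-1}&\text{if }n_i\ge2\text{ and only }(F_i,G_i-1)\text{ is admissible},\\[2mm] \dfrac{F_i}{n_i}&\text{otherwise.}\end{cases}\tag{4}$$

In words, the last test of a subdomain is discarded whenever its result can be deduced from the final table, unless it is the only test.

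**Theorem 1.** *An index strategy with regular indices, run for exactly $t\ge m$ tests, is complete. Its UMVUE of reliability is $R^*=1-\sum_ip_i\theta_i^*$.*

**Proof.** See Appendix B. □

The proof shows that each $\theta_i^*$ is the UMVUE of $\theta_i$. If the operational profile is corrected after testing, reweighting the $\theta_i^*$ therefore gives the UMVUE for the corrected profile.

### 3.2 Clipped AT-GD Algorithm

Let $\sigma_*(x)$ be the value of $\sigma$ at the point of $[1/4,3/4]$ nearest to $x$. The algorithm is as follows.

1. Run one test in each subdomain.
2. While fewer than $t$ tests have been run, test the subdomain with the largest value of $p_i^2\sigma_*(F_i/n_i)^2/n_i^2$. Ties go to the smallest subscript.
3. Compute (4) with the indices $I_i=n_i/(p_i\sigma_*(F_i/n_i))$, and report $R^*$.

Each decision takes $O(m)$ operations, and so does the final estimate.

**Theorem 2.** *Clipped AT-GD is complete for every $t\ge m$, and $R^*$ is its UMVUE on $(0,1)^m$. Uniformly over $\theta\in[1/4,3/4]^m$,*

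$$V_{OA}\le \mathrm{Var}_\theta(R^*)\le V_{OA}+O(t^{-2}).$$

**Proof.** See Appendix B. □

## 4 Limits of Complete Strategies

### 4.1 Sharpness of the Threshold

Failure rates of practical interest are far below $1/4$. The next theorem shows that lookahead, batching, randomization and early stopping cannot extend Theorem 2 to them.

**Theorem 3.** *Let $U\subset(0,1)^m$ be open and contain a point with at least two coordinates outside $[1/4,3/4]$. There are $\eta>0$ and $t_0$, depending only on $U$ and the profile, such that every complete strategy with budget $t\ge t_0$ and every estimator $\delta$, biased or not, satisfy*

$$\sup_{\theta\in U}\frac{E_\theta(\delta-R)^2}{V_{OA}}\ge1+\eta.$$

**Proof.** See Appendix C. □

Theorems 2 and 3 together answer the question of Section 1.

**Corollary 1.** *Let $0<a<b<1$. There exist complete strategies and estimators $\delta_t$, one for each budget $t$, with*

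$$\limsup_{t\to\infty}\ \sup_{\theta\in[a,b]^m}\frac{E_\theta(\delta_t-R)^2}{V_{OA}}\le1$$

*if and only if $a\ge1/4$ and $b\le3/4$.*

The method also applies to other target allocations.

**Corollary 2.** *Let $0<a<b<1$. Let $h$ be positive and continuously differentiable on $[a,b]$, and either monotone or first nondecreasing and then nonincreasing. There exist complete strategies, one for each budget $t$, such that*

$$\frac{n_i}{t}\to\frac{p_ih(\theta_i)}{\sum_jp_jh(\theta_j)}\quad\text{in probability, for all }i\text{ and all }\theta\in[a,b]^m,$$

*if and only if $xh(x)$ is nondecreasing and $(1-x)h(x)$ is nonincreasing on $[a,b]$.*

**Proof.** See Appendix C. □

For example, $h(x)=\sqrt x$ with equal weights is the clinical trial allocation of [10], where $x$ is a success probability. Its condition is $a\ge1/3$.

### 4.2 AT-GD with a Fixed Budget

An incomplete strategy might still have a UMVUE for the single quantity $R$. For AT-GD this does not happen.

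**Theorem 4.** *Let AT-GD, as specified in Section 2.2, run exactly $t$ tests. For all sufficiently large $t$, no unbiased estimator of $R$ has minimum variance at every point of a nonempty open subset of $(0,1)^m$.*

**Proof.** See Appendix D. □

### 4.3 AT-GD with a Gradient Stopping Criterion

The obstruction disappears if the tester may choose the total number of tests from the data.

**Theorem 5.** *Let AT-GD, as specified in Section 2.2, run until all indices exceed $c>0$, that is, until all gradients are below $c^{-2}$. This strategy is complete, and its UMVUE is $R_c=1-\sum_ip_iE[z_{i1}\mid s_i]$. For each fixed $\theta\in(0,1)^m$,*

$$\mathrm{Var}_\theta(R_c)\le(1+o(1))\,\frac{S^2}{E_\theta|s|}\qquad\text{as }c\to\infty.$$

**Proof.** See Appendix E. □

The right side is the OA variance for the same expected number of tests. Each conditional expectation is a ratio of lattice path counts, as in [7].

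## 5 Related Work

The closest work concerns completeness in sequential sampling from one population. Girshick, Mosteller, and Savage [7] and Savage [8] related uniqueness of the unbiased binomial estimator to the shape of the continuation region. Kremers [11] and Bibbona and Rubba [12] treated multinomial sampling. In these models the experimenter decides only when to stop. Here the tester decides which population to sample, and a common budget couples the populations. The completeness in Theorem 5 follows directly from the classical theory, whereas Theorems 1, 3 and 4 concern the coupled case.

A second line of work constructs unbiased estimators after adaptive sampling. Sanchez [4] did so for selection among Bernoulli populations, and Bowden and Trippa [5] for response-adaptive trials. Discarding a last observation goes back to Haldane [13] and also appears in fixed-cost sampling [14]. Formula (4) carries this idea over to index strategies. Liu and Hall [15] showed that completeness and the UMVUE can fail after a group sequential test of a normal mean. General characterizations of UMVUEs are given in [9], [16].

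A third line studies convergence to Neyman's allocation. It includes limit theorems [17], [18], regret bounds [19], [20], and designs with unbiased estimators [21]. Many of these results cover more general outcomes than ours. They address accuracy rather than uniqueness of the unbiased estimator. To our knowledge, the question of which allocations a complete strategy can reach has not been studied before.

## 6 Conclusions and Future Work

Under a hard budget and independent test results, completeness and asymptotic optimality are compatible on a common interval of failure rates exactly when that interval lies in $[1/4,3/4]$. An assessment of highly reliable software must therefore give up the hard budget, asymptotic optimality, or uniqueness of the unbiased estimator. Theorem 5 shows that giving up the hard budget is enough.

Three questions remain. First, Theorem 3 rules out completeness for all nearly optimal strategies, but nonexistence of a UMVUE for $R$ is proved only for AT-GD. Second, the proof gives no useful numerical value of $\eta$. Third, we have not classified neighborhoods in which only one failure rate lies outside $[1/4,3/4]$.

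## Appendix A

**Proof of Lemma 1.** Take a nontrivial vanishing linear combination. Let $n$ be the lowest diagonal carrying a nonzero coefficient. A state with such a coefficient has either fewer failures, or fewer passes, than all points of $\mathcal C$ on that diagonal. By symmetry assume the former, and choose such a state $u$ with the fewest failures. Exit states on higher diagonals descend from points of $\mathcal C$ on diagonal $n$. Thus every other term vanishes at $\theta=0$ to a higher order than $L_u$, a contradiction. □

For any state $u$ reachable under such a rule, repeated multiplication by $\theta+(1-\theta)$ gives

$$L_u=\sum_{u'}K(u,u')L_{u'}.\tag{A.1}$$

Here $u'\ge u$ ranges over the exit states, and $K(u,u')$ counts the continuations from $u$ that exit at $u'$. The same identity holds for products of such rules.

**Proof of Lemma 2.** By the Rao–Blackwell theorem, $\delta$ is a function of $s$, so it has finitely many values. Comparison with $\delta+\lambda Y$ for real $\lambda$ gives $E_\theta[\delta Y]=0$ on the open set. This expectation is a polynomial in $\theta$, so it vanishes everywhere. By iteration, $E_\theta[\delta^jY]\equiv0$ for all $j$. Finally, $1_A$ is a polynomial in $\delta$. □

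## Appendix B

**Proof of Theorem 1.** Keys increase strictly along the result sequence of each subdomain. The strategy therefore merges $m$ increasing sequences, and it tests at the $t$ smallest keys. Every subdomain is tested, because $t\ge m$. Consequently, for $|s|=t$ with all $n_i\ge1$, the run ends at $s$ if and only if the following holds.

(∗) For every $i$, the first $n_i$ results of $D_i$ have counts $s_i$, and the state before the last of them is admissible.

Suppose that $\sum_{s\in T}a_sL_s\equiv0$ nontrivially. Among the states with $a_s\ne0$, let $s^*$ maximize $d(s)$. Let $\mathcal C_i$ consist of the states of $D_i$ with key below $d(s^*)$. By regularity, Lemma 1 applies to each $\mathcal C_i$.

If $a_s\neq0$, then by (∗) each $s_i$ is reached by a path whose earlier states lie in $\mathcal C_i$. Hence (A.1) expands $L_s$ over products of exit states $s'\ge s$. The state $s^*$ is itself such a product. All terminal states have total $t$, so $s\le s^*$ implies $s=s^*$. The coefficient of $L_{s^*}$ in the expanded relation is therefore $a_{s^*}$. Lemma 1 makes it zero, a contradiction. This proves completeness.

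By (∗), given the final state $s$, the observed sequence in $D_i$ is uniform over the arrangements with an admissible predecessor. If both predecessors are admissible, all arrangements occur. If only one is, the last result is determined and the others are arranged uniformly. Thus $E[z_{i1}\mid s]=\theta_i^*$. So $\theta_i^*$ is unbiased, and completeness makes it the UMVUE. The same follows for $R^*$. □

**Proof of Theorem 2.** The function $n/\sigma_*(F/n)$ is continuous. It equals $\varphi$ on the cone $1/4\le F/n\le3/4$, and $4n/\sqrt3$ elsewhere. By (2), it is strictly increasing in each argument, with bounded increments. Along a diagonal it is nonincreasing up to $F=n/2$ and nondecreasing afterwards. Hence Theorem 1 applies.

Put $\xi=(S/t)\sum_iM_i/\sigma_i$. This is a sum of $t$ martingale differences, each of conditional variance $S^2/t^2$. Thus $E\xi=0$ and $E\xi^2=S^2/t$. Since $\sigma_i^2\,\partial_{\theta_i}\log L_s=M_i$, differentiating $E_\theta R^*=R$ gives $E[R^*M_i]=-p_i\sigma_i^2$. Therefore $E[(R^*-R)\xi]=-S^2/t$, and

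$$\mathrm{Var}(R^*)=S^2/t+E(R^*-R+\xi)^2.\tag{B.1}$$

Only a smallest index is ever raised, and by a bounded amount. So all indices stay within a constant of each other, and on every run

$$n_i=t\,\frac{p_i\sigma_*(F_i/n_i)}{\sum_jp_j\sigma_*(F_j/n_j)}+O(1).$$

In particular, $n_i\ge\kappa t$. Now let $\theta\in[1/4,3/4]^m$. Since $\sigma_*$ is Lipschitz and $\sigma_*(\theta_i)=\sigma_i$, we get $|n_i-tw_i|\le C(1+\sum_j|M_j|)$. Also, $\theta_i^*-\theta_i=M_i/n_i+O(1/t)$ and $\xi=\sum_ip_iM_i/(tw_i)$. Hence

$$|R^*-R+\xi|\le \frac Ct+\frac{C}{t^2}\sum_jM_j^2.$$

Azuma's inequality gives $EM_j^4\le Ct^2$. The last term of (B.1) is therefore $O(t^{-2})$, uniformly in $\theta$. □

## Appendix C

The main step is a lower bound on the number of terminal states. Let $w$ be any continuously differentiable map from an open set $U\subset(0,1)^m$ to probability vectors with positive entries. Write $\mathbf n=(n_1,\dots,n_m)$ and

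$$\Gamma(\theta)=\big(w_i(\theta)\theta_i,\ w_i(\theta)(1-\theta_i)\big)_{i\le m}\in\mathbb R^{2m}.$$

**Proposition 1.** *Let $\Phi$ be continuously differentiable on the open positive orthant and vanish on $\Gamma(U)$. Suppose that, for some $\theta^\circ\in U$,*

$$\partial_{F_i}\Phi\cdot\partial_{G_i}\Phi<0\quad\text{at }\Gamma(\theta^\circ)\text{ for every }i.\tag{C.1}$$

*Let $Q\subset U$ be a sufficiently small closed cube centered at $\theta^\circ$. For every $N$ there are $\gamma>0$ and $t_0$ with the following property. If a strategy with budget $t\ge t_0$ satisfies*

$$P\big(|\mathbf n/t-w(\theta)|>\gamma\big)\le1/4\quad\text{for }\theta\text{ drawn uniformly from }Q,\tag{C.2}$$

*then $\#T\ge Nt^m$.*

**Proof.** Choose a closed ball $B$ of radius $4\rho$ about $\Gamma(\theta^\circ)$, inside the open orthant, on which the partial derivatives of $\Phi$ keep their signs. Their absolute values then lie in some interval $[c_1,c_2]$ with $c_1>0$. Take $Q$ so small that $\Gamma(Q)$ is within $\rho$ of the center.

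Let $\Delta(y)$ be the distance from $y$ to $\Gamma(U)$. Then $\Delta(y)\ge1-|y|$. Within $2\rho$ of the center, also $|\Phi(y)|\le c_2\Delta(y)$. Put $c_3=c_1/(4c_2)$ and

$$T_\varepsilon=\{s\in T:\ s/t\in B,\ \ c_3\varepsilon\le\Delta(s/t)\le3\varepsilon\}.$$

We claim that $\#T_\varepsilon\ge\kappa t^m$ for every small $\varepsilon>0$, provided that $\gamma\le\varepsilon/4$ and $t$ is large in terms of $\varepsilon$. Here **$\kappa$ does not depend on $\varepsilon$**. The claim implies the proposition: take $\lceil N/\kappa\rceil$ small values with $3\varepsilon_{j+1}<c_3\varepsilon_j$, so that the sets $T_{\varepsilon_j}$ are disjoint.

*Step 1: typical runs.* Let $\mathcal G$ be the event that the final state satisfies $|s/t-\Gamma(\theta)|\le\varepsilon/2$. By (C.2) and Kolmogorov's maximal inequality, $P(\mathcal G)\ge1/2$ for large $t$. On $\mathcal G$ the run lasts beyond time $\tau=t-\lfloor\varepsilon t\rfloor$. Let $r$ be its state at time $\tau$. After division by $t$, every continuation from $r$ within the budget stays within $3\varepsilon$ of $\Gamma(\theta)$. We take $3\varepsilon\le\rho$.

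*Step 2: modified runs.* By (C.1), in each subdomain one result raises $\Phi$ on $B$ and the other lowers it. For $k\in\mathbb N^m$, keep the first $k_i$ results of each $D_i$, and replace all later ones by the result that raises $\Phi$. Run the strategy on these sequences with the same seed, and call the final state $s^{k,+}$. Define $s^{k,-}$ with the results that lower $\Phi$. Both states belong to $T$ almost surely, because every finite sequence of results has positive probability.

Let $g=\lceil\beta\varepsilon t\rceil$, where $\beta=c_1/(24m(c_1+c_2))$. On $\mathcal G$, let $k_i$ be the least multiple of $g$ that is at least $n_i(r)$. Both modified runs pass through $r$ at time $\tau$. Afterwards, each reads at most $mg$ unmodified results.

If one of them makes fewer than $\varepsilon t/3$ further tests, its final state has $\Delta\ge\varepsilon/2\ge c_3\varepsilon$. Otherwise, for large $t$,

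$$\pm\big(\Phi(s^{k,\pm}/t)-\Phi(r/t)\big)\ge\frac{c_1\varepsilon}3-\frac{(c_1+c_2)mg}{t}\ge\frac{c_1\varepsilon}4.$$

One of the two final states then has $|\Phi|\ge c_1\varepsilon/4$, and so $\Delta\ge c_3\varepsilon$. In either case, $\mathcal G$ implies that $s^{k,\pm}=u$ for some sign, some $u\in T_\varepsilon$, and some $k\in(g\mathbb N)^m$ with $|k_i-n_i(u)|\le\varepsilon t$ for all $i$.

*Step 3: counting.* For a given $u$, there are at most $2(2/\beta+1)^m$ such choices of $k$ and sign. Fix one, and put $l_i=\min(k_i,n_i(u))$. For small $\varepsilon$ we have $l_i\ge\kappa t$, because $u/t\in B$. The event $s^{k,\pm}=u$ determines the number of failures among the first $l_i$ original results of each $D_i$. Since

$$\int_0^1\binom lf x^f(1-x)^{l-f}\,dx=\frac1{l+1},$$

this event has probability at most $\mathrm{vol}(Q)^{-1}\prod_i(l_i+1)^{-1}\le Ct^{-m}$. A union bound gives $1/2\le C\,t^{-m}\,\#T_\varepsilon$, with $C$ independent of $\varepsilon$. This proves the claim. □

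**Proof of Theorem 3.** Let $w$ be the OA proportions. Choose $\theta^\circ\in U$ with no coordinate equal to $1/2$ and with two coordinates, say the first two, outside $[1/4,3/4]$. For nonzero numbers $v_i$ with sum zero, and $y=(y_1,\dots,y_m)$ with $y_i\in(0,\infty)^2$, set

$$\Phi(y)=\sum_i\frac{v_i}{p_i}\varphi(y_i)-|y|+1.\tag{C.3}$$

At $y=\Gamma(\theta)$, each $\varphi(y_i)/p_i$ equals $1/S$. So $\Phi$ vanishes on $\Gamma(U)$.

Condition (C.1) says that $1/v_i$ lies strictly between $\partial_F\varphi/p_i$ and $\partial_G\varphi/p_i$, evaluated at frequency $\theta_i^\circ$. By (2), each of these open intervals is nonempty, and the first two contain zero. Choose $v_3,\dots,v_m$ accordingly, take $v_1$ sufficiently large, and put $v_2=-\sum_{i\ne2}v_i$. Then (C.1) holds.

Apply Proposition 1 with $N=2^m+1$. By (3), no complete strategy with a large budget satisfies (C.2). It remains to derive (C.2) from the assumption that $E_\theta(\delta-R)^2\le(1+\eta)S^2/t$ on $U$, for small $\eta$ and large $t$. We use a van Trees argument [22].

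By sufficiency, assume that $\delta$ is a function of $s$. Choose a closed box $\prod_i[a_i,b_i]\subset U$ with $Q$ in its interior. Draw the $\theta_i$ independently from densities $\pi_i(x)\propto(x-a_i)^3(b_i-x)^3$ on these intervals. Put

$$\ell_i=n_i+t^{2/3},\qquad \psi_i=\frac{(\sigma_i^2\pi_i)'}{\pi_i},\qquad \Psi=\sum_i\frac{p_i(M_i+\psi_i)}{\ell_i},\qquad W=E\sum_i\frac{p_i^2\sigma_i^2}{\ell_i}.$$

The joint density $f$ of $(\theta,s)$ satisfies $\partial_{\theta_i}(\sigma_i^2f)=(M_i+\psi_i)f$. Integration by parts therefore gives

$$E[H\Psi]=-\sum_iE\big[p_i\sigma_i^2\,\partial_{\theta_i}H/\ell_i\big]$$

for $H=R-\delta$ and for $H=\Psi$. The cubic zeros of $\pi_i$ remove the boundary terms and make $E|\psi_i'|$ finite. Hence

$$E[(R-\delta)\Psi]=W,\qquad E\Psi^2=\sum_iE\frac{p_i^2\sigma_i^2(n_i-\psi_i')}{\ell_i^2}\le W+Ct^{-4/3}.$$

It follows that $E(\delta-R)^2\ge2W-E\Psi^2\ge W-Ct^{-4/3}$. With $x_i=\ell_i/t\le2$, we have $tW=E[S^2\sum_iw_i^2/x_i]$, and

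$$\sum_i\frac{w_i^2}{x_i}=2-\sum_ix_i+\sum_i\frac{(x_i-w_i)^2}{x_i}\ge1-mt^{-1/3}+\frac12\sum_i(x_i-w_i)^2.$$

The assumed risk bound now yields $E|\mathbf n/t-w|^2\le C(\eta+t^{-1/3})$. The prior density is bounded below on $Q$, so Markov's inequality gives (C.2) for small $\eta$ and large $t$. □

**Proof of Corollary 2.** Put $\varphi_h(F,G)=n/h(F/n)$. At frequency $x$,

$$\partial_F\varphi_h=-\frac{((1-x)h)'}{h^2},\qquad \partial_G\varphi_h=\frac{(xh)'}{h^2},\qquad x\,\partial_F\varphi_h+(1-x)\,\partial_G\varphi_h=\frac1h.$$

If either monotonicity condition fails, the two derivatives have opposite signs at some $x\in(a,b)$. Use (C.3) with $\varphi_h$, with $\theta^\circ=(x,\dots,x)$, and with all $|v_i|$ large. Then (C.1) holds. By dominated convergence, the assumed limit implies (C.2) for every $\gamma>0$ and all large $t$. Proposition 1 then contradicts (3).

Conversely, extend $h$ continuously by constants outside $[a,b]$. Under the stated conditions, the indices $(\varphi_h+\sqrt n)/p_i$ are regular, so Theorem 1 gives completeness. Their increments are bounded, so they stay within a constant of each other. Thus every $n_i$ tends to infinity, and the strong law gives the required limit. □

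## Appendix D

**Proof of Theorem 4.** Suppose that such an estimator $\delta$ exists. We find two terminal states at which $\delta$ must be equal, and then show that it must differ there. Throughout, $t$ is large.

*Step 1: a family of terminal states.* Put $c_k=I_m(1,k)=(k+1)^2/(p_m\sqrt k)$. Let $\mathcal B_k$ be the set of vectors $r=(r_1,\dots,r_{m-1})$ in which each $r_j$ is a possible first state of $D_j$ with index above $c_k$. We claim that $(r,u)\in T$ whenever

$$r\in\mathcal B_k,\qquad u\ge(2,k),\qquad |u|=t-|r|\le1.1k.\tag{D.1}$$

Let each $D_j$, $j<m$, first exceed $c_k$ at $r_j$. Let $D_m$ produce $k$ passes, then two failures, and then any results leading to $u$. By (1), the index of $D_m$ is below $c_k$ before the state $(1,k)$. Afterwards it is at most $(1.1k)^2/(p_m\sqrt{2k})<c_k$.

Hence no other subdomain is tested at an index above $c_k$. Also, $D_m$ waits at $(1,k)$ until all other indices exceed $c_k$. The run therefore ends at $(r,u)$.

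*Step 2: two thresholds.* Let $r=r(k)\in\mathcal B_k$ arise from alternating failures and passes in each $D_j$, $j<m$. Then $|r_j|=p_jc_k/2+O(1)$. Take the largest $k$ with $|r(k)|+1.09k\le t$. Since $c_{k+1}-c_k=O(\sqrt k)$, we get

$$k\asymp t^{2/3},\qquad c_k\asymp t,\qquad 1.09k\le t-|r|\le1.1k.$$

Put $k'=k+\lceil\beta\sqrt k\rceil$, so that $c_{k'}-c_k\asymp\beta k$. By (2), while the failure frequency is in $[0.3,0.7]$, each test raises the index by an amount between two positive constants. Since $k=o(t)$, every continuation from $r$ to a state $r'\in\mathcal B_{k'}$ takes between $\kappa\beta k$ and $C\beta k$ tests in each $D_j$, $j<m$. Fix $\beta>0$ so small that the total is at most $0.05k$. Below, $r'$ ranges over the endpoints of these continuations.

Put $u_0=(2,k')$, $e=t-|r|-|u_0|$ and $e(r')=t-|r'|-|u_0|$. Then $0\le e(r')<e$. By (D.1) for $k$ and for $k'$, all states $(r,u)$ and $(r',u)$ with $u\ge u_0$ and total $t$ are terminal.

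*Step 3: $\delta$ is constant on these states $(r',u)$.* For $J\subseteq\{0,\dots,e\}$, write

$$b_{e,J}=\sum_{f\in J}\binom ef\theta_m^f(1-\theta_m)^{e-f}.$$

This polynomial equals one when $J$ is the full set. Multiply the identity $L_r=\sum_{r'}K(r,r')L_{r'}$ from (A.1) by $L_{u_0}(\theta_m)$. Then insert the full binomial sum of degree $e$ on the left, and that of degree $e(r')$ in each term on the right. The result is a linear relation among terminal states, and dividing its coefficients by $K(s)$ gives a statistic with expectation zero.

By Lemma 2, the relation remains true when only the terms in one level set of $\delta$ are kept. After cancelling $L_{u_0}$, it reads

$$L_r\,b_{e,J}=\sum_{r'}K(r,r')L_{r'}\,b_{e(r'),J(r')}$$

for certain sets $J$ and $J(r')$. Expanding $L_r$ again and using Lemma 1 gives $b_{e,J}=b_{e(r'),J(r')}$ for every $r'$.

Multiply the right side of this last equality by $(\theta_m+(1-\theta_m))^{e-e(r')}$. Suppose that $J(r')$ contained exactly one of two consecutive numbers $f,f+1\in\{0,\dots,e(r')\}$. The coefficient of $\theta_m^{f+1}(1-\theta_m)^{e-f-1}$ would then be strictly between $0$ and $\binom e{f+1}$, which is impossible for $b_{e,J}$. So the sets $J(r')$ are either all empty or all full. Thus a single level set $A$ of $\delta$ contains all these states $(r',u)$.

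*Step 4: $A$ is not too unlikely at two separated points.* Let $r^+$ and $r^-$ be the continuations of $r$ by failures only and by passes only. Put

$$s^\pm=\big(r^\pm,\ (2,\ t-|r^\pm|-2)\big)\in A.$$

For $j<m$, let $\theta_j^\pm$ be the failure frequency of $r_j^\pm$, and let $\theta_m^\pm=1/t$. By Step 2, $\theta_j^\pm\to1/2$ for $j<m$, and

$$R(\theta^-)-R(\theta^+)\ge\kappa t^{-1/3}.\tag{D.2}$$

We claim that $P_{\theta^\pm}(s^\pm)\ge t^{-C}$. Fix $j<m$, and let $v$ precede $r_j^\pm$ on its continuation. The failure count of $v$ is within $O(1)$ of its binomial mean. So the results of $D_j$ pass through $v$ and then $r_j^\pm$ with probability at least $\kappa/t$.

Given this event, all prefixes of length between $\sqrt t$ and $|v|$ have frequency in $[0.3,0.7]$ with probability tending to one. This follows from Hoeffding's inequality for sampling without replacement. Along these prefixes the index increases, so it is at most $I_j(v)\le c_{k'}$. Shorter prefixes have index $O(t^{3/4})<c_{k'}$ by (1). Hence $r_j^\pm$ is then the first state with index above $c_{k'}$.

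In $D_m$, the sequence required by Step 1 has probability at least $t^{-2}(1-1/t)^t$. Independence across subdomains proves the claim.

*Step 5: an accurate unbiased estimator.* Every subdomain is tested until its index first exceeds $t$. Otherwise all tests would occur at indices at most $t$, and (1) would bound their number by $t/2+m<t$.

Moreover, (1) gives $I_i\le Cn^{3/2}/\sqrt{\min(F^+,G^+)}$. For a small constant $\alpha>0$, put $l_0=\lfloor\alpha t^{2/3}\rfloor$ and $l_1=\lfloor\alpha t^{8/9}\rfloor$. The first $2l_0$ tests of each subdomain are then certain to be run. If its first $l_0$ results include at least $l_0/4$ of each kind, the next $l_1$ tests are certain as well.

Let $Y_i$ be the mean of those next $l_1$ results in that case, and of the next $l_0$ results otherwise. Then $\delta'=1-\sum_ip_iY_i$ is unbiased and lies in $[0,1]$.

Under $\theta^\pm$, the event $|\delta'-R|>t^{-2/5}$ has probability smaller than every power of $1/t$. For the terms with $j<m$, this follows from Hoeffding's inequality, since $8/9>4/5$. For $j=m$, such a deviation needs at least $\kappa t^{4/15}$ failures in $t$ trials of rate $1/t$.

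Apply Lemma 2 to $Y=\delta-\delta'$. Together with Step 4, it shows that the value of $\delta$ on $A$ equals

$$E_{\theta^\pm}[\delta'\mid A]=R(\theta^\pm)+O(t^{-2/5})$$

for both signs. This contradicts (D.2). □

## Appendix E

**Proof of Theorem 5.** Each subdomain is tested until its own index first exceeds $c$. By (1), its continuation set is finite. This set meets each diagonal in consecutive points, because $\hat\theta_i$ is nondecreasing in $F_i$ along a diagonal and $\sigma$ is unimodal. Lemma 1 gives completeness, so $R_c$ is the UMVUE.

Fix $\theta$, and let $N_i(c)$ be the number of tests in $D_i$. By (1), $\kappa c^{2/3}\le N_i(c)\le p_ic/2+1$. Apply Hoeffding's inequality to all prefixes of length at least $\kappa c^{2/3}$. For each $\zeta>0$, the probability that $N_i(c)/(cp_i\sigma_i)$ differs from one by more than $\zeta$ is then exponentially small in $c^{2/3}$. In particular, $E|s|\sim cS$.

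A UMVUE is at least as good at $\theta$ as any unbiased estimator designed for that point. Fix $\varepsilon\in(0,1)$, and put

$$\tau_i=N_i((1-\varepsilon)c),\qquad \nu_i=(1-\varepsilon)cp_i\sigma_i,\qquad g_i=\lfloor\varepsilon\tau_i/4\rfloor.$$

The product $F^+G^+$ never decreases. So by (1), the index after $n\ge\tau_i$ tests is at most $(1+1/n)\,(n/(\tau_i-1))^2(1-\varepsilon)c$. For large $c$, the next $g_i$ tests after $\tau_i$ are therefore certain to be run. Define

$$Y_i=\frac1{\nu_i}\sum_{j\le\tau_i}z_{ij}+\Big(1-\frac{\tau_i}{\nu_i}\Big)\frac1{g_i}\sum_{j=\tau_i+1}^{\tau_i+g_i}z_{ij}.$$

With $\nu_i$ held fixed, Wald's identity shows that $Y_i$ is unbiased at every failure rate. At $\theta$, the concentration of $\tau_i$ gives

$$\mathrm{Var}(Y_i)=\sigma_i^2\Big(\frac{E\tau_i}{\nu_i^2}+E\frac{(1-\tau_i/\nu_i)^2}{g_i}\Big)=(1+o(1))\frac{\sigma_i^2}{\nu_i}.$$

The $Y_i$ are independent, so $\mathrm{Var}(R_c)\le(1+o(1))\,S/((1-\varepsilon)c)$. Multiply by $E|s|\sim cS$ and let $\varepsilon\to0$. □
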